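# Functional laws of the iterated logarithm and Glivenko–Cantelli theorems for weighted and lightly trimmed empirical processes

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Glivenko–Cantelli theorem, law of the iterated logarithm, trimmed sum, VC class, weighted empirical process.

## 1. INTRODUCTION AND MAIN RESULTS

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on a measurable space $S$. Fix $\alpha\in[0,1/2]$ and put
$$b(x)=x^{1-\alpha}(2\,LLx)^{\alpha},\qquad LLx=\log\log(x\vee e^e),\qquad x\ge 0 .$$
If $P$ is uniform on $[0,1]^d$, $F_n$ is the empirical distribution function and $|t|=t_1\cdots t_d$, the empirical process with weight $q$ is
$$V_n(t)=\frac{n(F_n(t)-|t|)}{b(n)\,q(|t|)},\qquad t\in(0,1]^d. \tag{1.1}$$
Assuming that $q(\sigma)/\sigma^{1-\alpha}$ is non-increasing near $0$, Einmahl and Mason [6, Theorem 1] determined the almost sure behaviour of $V_n$ by an integral test. It covers the Glivenko–Cantelli theorems of Lai [11], Wellner [21] and Mason [16] ($\alpha=0$), and the functional laws of the iterated logarithm of James [9] and Alexander [2] ($\alpha=1/2$). For $d=1$ they gave a second test [6, Theorem 2], for $V_n$ restricted to those $t$ for which $[0,t]$ contains at least $k$ observations.

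The first test is now part of a general theory. For sums in Banach spaces, de Acosta [1] and Ledoux and Talagrand [13] reduced the Marcinkiewicz law and the law of the iterated logarithm to moment conditions and convergence in probability. Alexander and Talagrand [3] characterized the law of the iterated logarithm on VC classes of functions by the envelope and the variances alone. The deletion of extreme terms was studied by Mori [17] on the line, and by Kuelbs and Ledoux [10] and Zhang [22] in Banach spaces. There the terms of largest norm are deleted, so the envelope must still be finite. Trimming each function separately is used in robust statistics, where Oliveira and Resende [18] obtain finite sample bounds.

We give necessary and sufficient conditions for the strong laws, for all $\alpha\in[0,1/2]$, when a fixed number of terms is deleted for each function separately. The envelope may be infinite everywhere. As a consequence, the two tests of [6] become cases of one test, valid for every $d$ and $k$ and without the monotonicity condition on $q$.

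Fix $k\in\mathbb N$. Throughout, $\mathcal F$ is a countable class of real $P$-integrable functions with $\mu:=\sup_{f\in\mathcal F}|Pf|<\infty$. It is a *VC class* if the subgraphs $\Gamma_f=\{(x,y):y<f(x)\}$ have finite Vapnik–Chervonenkis dimension. For $n\ge k$, delete from $f(X_1),\dots,f(X_n)$ the $k-1$ values of largest modulus, a positive value going first in a tie. Let $S_n(f)$ be the sum of the others, and set
$$Z_n(f)=\frac{S_n(f)-nPf}{b(n)},\qquad f\in\mathcal F. \tag{1.2}$$
The role of the envelope is taken by
$$H(x_1,\dots,x_k)=\sup_{f\in\mathcal F}\ \min_{1\le i\le k}|f(x_i)| .$$
Let $\psi$ be the inverse of $b$, with $\psi(\infty)=\infty$. Write $[n]=\{1,\dots,n\}$ and $X_I=(X_i)_{i\in I}$. Our condition is the following.

**(E)** There are symmetric measurable functions $h_l:S^l\to[0,\infty]$, $1\le l\le k$, with $\int h_l^{\,l}\,dP^l<\infty$ for each $l$ and
$$\psi\big(H(X_1,\dots,X_k)\big)\le\max_{\emptyset\ne I\subset[k]}h_{\#I}(X_I)\quad\text{a.s.}$$

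Let $B(T)$ be the space of bounded functions on a set $T$, with supremum norm $\|\cdot\|$. Finally put $f^{[u]}=(-u)\vee(f\wedge u)$,
$$\beta_n=\sup_{f\in\mathcal F}|P(f-f^{[n]})|,\qquad K=\{f\mapsto P(fg):\ Pg=0,\ Pg^2\le1\}.$$

**THEOREM 1.** *Let $k\in\mathbb N$, $\alpha\in[0,1/2]$, and let $\mathcal F$ be a countable VC class with bounded means. If (E) fails, then*
$$\limsup_{n\to\infty}\|Z_n\|=\infty\quad\text{a.s.} \tag{1.3}$$
*If (E) holds, then the following are true.*

*(i) For $\alpha=0$, $\|Z_n\|-\beta_n\to0$ a.s.*

*(ii) For $0<\alpha<1/2$, $\|Z_n\|\to0$ a.s.*

*(iii) For $\alpha=1/2$, $\limsup\|Z_n\|<\infty$ a.s. if and only if $\mathcal F$ is bounded in $L_2(P)$. The sequence $\{Z_n\}$ is a.s. relatively compact in $B(\mathcal F)$ if and only if $\mathcal F$ is totally bounded in $L_2(P)$, and its set of limit points is then a.s. equal to $K$.*

For weighted processes the criterion becomes a single integral. Let $P$ be uniform on $[0,1]^d$. Let $\mathcal R_1$ be the class of closed axis-parallel boxes $R\subset[0,1]^d$ of volume $|R|>0$, and $\mathcal R_0$ the subclass of boxes $[0,t]$. Let $Q$ consist of all $q:(0,1]\to(0,\infty)$ for which
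$$\underline q(\sigma):=\inf_{\sigma\le s\le1}q(s)>0\qquad\text{for all }\sigma\in(0,1].$$
With $N_n(R)=\#\{i\le n:X_i\in R\}$ and $\kappa\in\{0,1\}$, define
$$W_n(R)=\frac{N_n(R)-n|R|}{b(n)\,q(|R|)}\,1\{N_n(R)\ge k\},\qquad R\in\mathcal R_\kappa, \tag{1.4}$$
$$D(q)=\int_0^{e^{-e}}\frac{\sigma^{k-\kappa-1}(\log(1/\sigma))^{d-1}}{\underline q(\sigma)^{k/(1-\alpha)}\,(\log\log(1/\sigma))^{k\alpha/(1-\alpha)}}\,d\sigma,\qquad \lambda=\limsup_{\sigma\downarrow0}\frac{\sigma^{1/2}}{q(\sigma)} .$$
Let $K_q$ be the set of functions $R\mapsto P(g1_R)/q(|R|)$ with $Pg=0$ and $Pg^2\le1$.

**THEOREM 2.** *Let $P$ be uniform on $[0,1]^d$, $d\in\mathbb N$, and let $\kappa\in\{0,1\}$, $k>\kappa$, $\alpha\in[0,1/2]$ and $q\in Q$. If $D(q)=\infty$, then $\limsup\|W_n\|=\infty$ a.s. If $D(q)<\infty$, then the following are true.*

*(i) For $0\le\alpha<1/2$, $\|W_n\|\to0$ a.s.*

*(ii) For $\alpha=1/2$, almost surely the sequence $\{W_n\}$ is*

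- *relatively compact in $B(\mathcal R_\kappa)$, with limit set $K_q$, if $\lambda=0$;*
- *bounded but not relatively compact, if $0<\lambda<\infty$;*
- *unbounded, if $\lambda=\infty$.*

*In (ii), $\lambda=0$ holds automatically unless $d=1$ and $\kappa=0$. For $k=1$ and $\kappa=0$, the whole theorem also holds with $V_n$ in place of $W_n$.*

For $\kappa=0$, the integral $D(q)$ is $A_{d,\alpha}(\underline q)$ of [6] when $k=1$, and $B_{k,\alpha}(\underline q)$ of [6] when $d=1$.

Without the VC property, one has to add convergence in probability.

**THEOREM 3.** *Let $k\in\mathbb N$ and let $\mathcal F$ be any countable class with bounded means.*

*(i) For $0\le\alpha<1/2$, $\|Z_n\|\to0$ a.s. if and only if (E) holds and $\|Z_n\|\to0$ in probability.*

*(ii) For $\alpha=1/2$, $\{Z_n\}$ is a.s. relatively compact in $B(\mathcal F)$ if and only if (E) holds, $\|Z_n\|\to0$ in probability, and $\mathcal F$ is totally bounded in $L_2(P)$. The limit set is then a.s. equal to $K$.*

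Evaluating $D(q)$ shows how much is gained by increasing $k$. Say that $W_n$ *obeys the strong law* if a.s. it tends to $0$ (for $\alpha<1/2$), or is relatively compact with limit set $K_q$ (for $\alpha=1/2$).

**COROLLARY 1.** *In the setting of Theorem 2, let $\gamma>0$.*

*(a) For $\kappa=0$ and $q(\sigma)=\sigma^{1-\alpha}(\log(e/\sigma))^\gamma$, $W_n$ obeys the strong law if and only if either $\gamma>d(1-\alpha)/k$, or $\gamma=d(1-\alpha)/k$ and $\alpha>1/(k+1)$.*

*(b) For $\kappa=1$, $k\ge2$ and $q(\sigma)=\sigma^\gamma$, it does so if and only if $\gamma<(1-\alpha)(1-1/k)$.*

Some remarks follow. The proofs are in Section 2.

**Remark 1.** For $k=1$, (E) reads $E\psi(F(X_1))<\infty$, where $F=\sup_f|f|$. Theorems 1 and 3 then reduce in substance to known results, see [1], [3], [13], [14]. Their new content is the case $k\ge2$. Since $H\le\min_iF(x_i)$, the condition $E\min_{i\le k}\psi(F(X_i))^k<\infty$, which is of the type used for trimming by norm, implies (E). The converse fails. In Corollary 1(b) the envelope is infinite at every point, so no deletion of the same $k-1$ observations for all boxes can produce a strong law.

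**Remark 2.** The condition $E\psi(H)^k<\infty$ implies (E), but is not necessary. Take $k=2$ and $S=[0,1)\cup\mathbb N$, with $P$ equal to half of Lebesgue measure on $[0,1)$ and $P\{m\}=cm^{-3}$. Let $\mathcal F$ consist of the functions $b(m)1_{\{m\}\cup A}$, where $A\subset[0,1)$ is a dyadic interval of length $2^{-m}$. Then $\psi(H(m,y))=m$ for $y\in[0,1)$, so $E\psi(H)^2=\infty$. But (E) holds with $h_1(m)=m$ on $\mathbb N$ and $h_2(y,y')=\log_2(1/|y-y'|)$ on $[0,1)^2$, both being $0$ elsewhere.

**Remark 3.** In Theorem 2, $\underline q$ cannot be replaced by $q$, because changing $q$ on a countable set can make $D(q)$ infinite. For the weights admitted in [6] the old and new tests agree, each being necessary and sufficient. All three cases of (ii) occur. For $d=1$ and $\kappa=0$, let $LL(1/\sigma_m)=(m+1)^4$, put $q(\sigma_m)=\sigma_m^{1/2}/c_m$, and put $q=1$ elsewhere. Then $D(q)<\infty$ for each of $c_m=1/m$, $c_m=1$ and $c_m=m$.

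**Remark 4.** The proof shows that (E) is equivalent to $\max_{I\subset[n],\#I=k}H(X_I)=o(b(n))$ a.s. Latała and Zinn [12, Theorem 3] gave a recursive criterion for such maxima, in which lower order terms also appear. The comparison of trimmed with truncated sums by counting exceedances is used in [15] and [18]. Lemma 2 below adapts the sampling argument of Dudley [4]. The main step here is that, under (E), all but $k-1$ of the large values of each $f$ occur on one small random set of indices that does not depend on $f$.

## 2. PROOFS

We first collect the known results that are needed. Write $\nu_n(g)=\sum_{i\le n}(g(X_i)-Pg)$ and
$$\mathrm{Rad}_n(\mathcal G)=E\sup_{g\in\mathcal G}\Big|\sum_{i\le n}\zeta_ig(X_i)\Big|,$$
where the $\zeta_i$ are independent random signs, independent of the sample. In Facts 2 and 3, $\mathcal G$ is a countable class with $|g|\le U$ and $Pg^2\le\delta^2$ for all $g\in\mathcal G$, and $c_0,c_1,c_2$ are positive universal constants.

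**FACT 1.** (Sauer's lemma; [20, Section 2.6].) A class of sets of VC dimension $v$ has at most $(m+1)^v$ traces on a set of $m$ points.

**FACT 2.** ([20, Section 2.2] and [19].)

(a) For $N$ vectors $a\in\mathbb R^n$ of Euclidean norm at most $\Delta$, $E\max_a|\sum_i\zeta_ia_i|\le\Delta\sqrt{2\log (2N)}$.

(b) If $\#\mathcal G=N$, then $\mathrm{Rad}_n(\mathcal G)\le c_0(\delta\sqrt{n\log(2N)}+U\log(2N))$.

(c) $E\sup_{g\in\mathcal G}\sum_{i\le n}g^2(X_i)\le n\delta^2+8U\,\mathrm{Rad}_n(\mathcal G)$.

**FACT 3.** (Talagrand [19], in the form stated in [7, Section 2].) For $x>0$,
$$\Pr\Big(\max_{m\le n}\sup_{g\in\mathcal G}|\nu_m(g)|\ge c_1(\mathrm{Rad}_n(\mathcal G)+x)\Big)\le2e^{-c_2x^2/(n\delta^2)}+2e^{-c_2x/U}.$$

**FACT 4.** (Hoffmann-Jørgensen; [14, Proposition 6.8].) Let $Y_1,\dots,Y_n$ be independent symmetric processes on a countable set, with $\|Y_i\|\le U$. If $\Pr(\|\sum Y_i\|>x)\le1/24$, then $E\|\sum Y_i\|\le6(U+x)$.

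**FACT 5.** (Finkelstein [8].) Let $\alpha=1/2$. On any finite subset of $L_2(P)$, the sequence $\nu_n/b(n)$ is a.s. bounded, and its limit set is $K$, formed on that subset.

**FACT 6.** (Hoeffding decomposition; see [5].) A bounded symmetric function $\xi$ of $X_1,\dots,X_n$ is an orthogonal sum $E\xi+\sum_{\emptyset\ne I\subset[n]}\xi_{\#I}(X_I)$ with symmetric kernels $\xi_l$. Keeping $E\xi$ and the terms with $I\subset[k]$ gives $E(\xi\mid X_1,\dots,X_k)$.

Put $p=1/(1-\alpha)\in[1,2]$. Since $LLx$ is non-decreasing and $x^{-1/2}LLx$ is non-increasing,
$$c^{1-\alpha}b(x)\le b(cx)\le c^{1-\alpha/2}b(x)\qquad(c\ge1). \tag{2.1}$$
In particular
$$n/\psi(s)\le(b(n)/s)^p\qquad(0<s\le b(n)). \tag{2.2}$$
Let $M_n=\max_{I\subset[n],\#I=k}H(X_I)$. This is the supremum over $f$ of the $k$-th largest of $|f(X_1)|,\dots,|f(X_n)|$, so it bounds the modulus of every term of every $S_n(f)$. Constants $C$ may change from line to line. They never depend on $n,j,s,t$ or $\delta$.

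**PROOF OF THEOREM 1.** We may adjoin the zero function to $\mathcal F$. The theorem will be deduced from three propositions, of which only the last uses the VC property.

**PROPOSITION 1.** *If $\limsup\|Z_n\|<\infty$ with positive probability, then (E) holds.*

PROOF. Let $n>k$. The terms of $S_n(f)$ are those of $S_{n-1}(f)$ and one more. The modulus of the new term is the smaller of $|f(X_n)|$ and the $(k-1)$-th largest of $|f(X_i)|$, $i<n$; the latter is read as $\infty$ if $k=1$. Hence, for every $k$-set $I$ with largest element $n$,
$$H(X_I)\le b(n)(\|Z_n\|+\|Z_{n-1}\|)+\mu .$$
By (2.1) there is therefore a constant $c$ with the following property. With positive probability, for all large $j$, $H(X_I)\le b(c2^j)$ for all $k$-sets $I\subset(2^j,2^{j+1}]$. These blocks are independent, so the Borel–Cantelli lemma gives
$$\sum_jp_j<\infty,\qquad p_j:=\Pr\big(M_{2^j}>b(c2^j)\big).$$

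Choose $j_0$ with $2^{j_0}\ge k$ and $p_j\le1/2$ for $j\ge j_0$. For such $j$, apply Fact 6 with $n=2^j$ to $\xi=1\{M_n>b(cn)\}$. On the event $\{\psi(H(X_1,\dots,X_k))>c2^j\}$ we have a.s.
$$1=E(\xi\mid X_1,\dots,X_k)=p_j+\sum_{\emptyset\ne I\subset[k]}\xi_{\#I}(X_I).$$
So on this event $X_I\in D_{j,\#I}$ for some non-empty $I\subset[k]$, where $D_{j,l}=\{\xi_l\ge2^{-k-1}\}$. By orthogonality,
$$\binom{2^j}{l}P^l(D_{j,l})\le4^{k+1}E\xi^2=4^{k+1}p_j .$$
Define
$$h_l=c2^{j_0}\vee\sup_{j\ge j_0}c2^{j+1}1_{D_{j,l}}.$$
Then $\int h_l^{\,l}dP^l\le C(1+\sum_jp_j)<\infty$. For every $j\ge j_0$, the inequality $\psi(H)>c2^j$ a.s. implies $\max_Ih_{\#I}(X_I)\ge c2^{j+1}$. This gives (E). ∎

Proposition 1 proves (1.3). For the rest of the proof of Theorem 1 we assume (E). Then $M_n<\infty$ a.s., so $Z_n\in B(\mathcal F)$ a.s. Put $\tau(s)=\sup_fP(|f|>s)$.

**PROPOSITION 2.** *Under (E), $M_n=o(b(n))$ a.s., and $\psi(s)\tau(s)\to0$ as $s\to\infty$. There are levels $u_j=\varepsilon_jb(2^j)>0$ with $\sum_j\varepsilon_j^{4k+4}<\infty$ such that, with $j=\lceil\log_2n\rceil$,*
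$$\sup_{f\in\mathcal F}\Big|Z_n(f)-\frac{\nu_n(f^{[u_j]})}{b(n)}+\frac{nP(f-f^{[b(n)]})}{b(n)}\Big|\to0\quad\text{a.s.} \tag{2.3}$$
*If $\alpha>0$, the last term in (2.3) tends to $0$ uniformly in $f$.*

PROOF. For $j\in\mathbb Z$ let $\pi_j=\sum_{l\le k}2^{jl}P^l(h_l>2^j)$. Then $\sum_{j\in\mathbb Z}\pi_j\le2\sum_l\int h_l^{\,l}dP^l<\infty$. Hence the numbers
$$\rho_j=2^{-j}+\sum_{r\ge0}2^{-r}\pi_{j-r},\qquad j\ge0,$$
are summable. For integers $r\ge0$,
$$\Pr\big(M_{2^j}>b(2^{j-r})\big)\le\sum_{\substack{I\subset[2^j]\\1\le\#I\le k}}\Pr\big(h_{\#I}(X_I)>2^{j-r}\big)\le2^{kr}\pi_{j-r}\le2^{(k+1)r}\rho_j . \tag{2.4}$$
Taking $r$ fixed but arbitrary and using (2.1), we get $M_n=o(b(n))$ a.s.

For large $j$, let $r_j$ be the largest integer with $2^{(k+1)r_j}\le\rho_j^{-1/2}$, and put $u_j=b(2^{j-r_j})$. Then $r_j\to\infty$. By (2.1), $\varepsilon_j\le2^{-r_j/2}$, whence $\varepsilon_j^{4k+4}\le C\rho_j$.

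For $r=r_j$ the bound in (2.4) is at most $\rho_j^{1/2}$. Considering $k$ disjoint blocks of $\lfloor 2^j/k\rfloor$ observations, we obtain
$$\big(1-e^{-\lfloor2^j/k\rfloor\tau(u_j)}\big)^k\le\Pr(M_{2^j}>u_j)\to0 .$$
Thus $2^j\tau(u_j)\to0$. As $u_j\le b(2^j)$, it follows that $\psi(s)\tau(s)\to0$.

Suppose that some $f$ has $|f(X_i)|>u_j$ for $2k$ indices $i\le2^j$. Then a.s. two disjoint sets $I$ satisfy $h_{\#I}(X_I)>2^{j-r_j}$. By independence and (2.4), this has probability at most $\rho_j$, so a.s. it happens for only finitely many $j$. For all large $n$ and all $f$ we therefore have
$$\Big|S_n(f)-\sum_{i\le n}f^{[u_j]}(X_i)\Big|\le ku_j+2kM_n=o(b(n)).$$
Here $ku_j$ accounts for the deleted terms, and $2kM_n$ for the retained terms that truncation alters. Also $u_j\le b(n)$ for large $n$, and
$$nP|f^{[b(n)]}-f^{[u_j]}|\le b(n)2^j\tau(u_j)=o(b(n)).$$
This proves (2.3). Finally, if $\alpha>0$, then by (2.1)
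$$nP|f-f^{[b(n)]}|\le n\sum_{r\ge0}b(2^{r+1}n)\,\tau(b(2^rn))=o(b(n))\sum_{r\ge0}2^{-r\alpha/2}. \qquad ∎$$

Note that $\tau(s)\le C/\psi(s)$ for all $s>0$. For $\alpha<1/2$, (2.2) then gives
$$2^jP(f^{[u_j]})^2\le2^j\int_0^{u_j}2s\tau(s)\,ds\le C\varepsilon_j^{2-p}\,b(2^j)^2 . \tag{2.5}$$
Define
$$\mathcal G_j=\{f^{[u_j]}:f\in\mathcal F\},\qquad \mathcal G_j(\delta)=\{f^{[u_j]}-g^{[u_j]}:f,g\in\mathcal F,\ \|f-g\|_2\le\delta\}.$$

**PROPOSITION 3.** *Let $\mathcal F$ be a VC class satisfying (E). If $\alpha<1/2$, then*
$$\mathrm{Rad}_{2^j}(\mathcal G_j)=o(b(2^j)). \tag{2.6}$$
*If $\alpha=1/2$, then for all $\delta>0$*
$$\limsup_{j\to\infty}\mathrm{Rad}_{2^j}(\mathcal G_j(\delta))/b(2^j)\le C\delta . \tag{2.7}$$

The proof needs two lemmas, both based on the following random set. For $s>0$, let $J(n,s)$ be the union of all $I\subset[n]$ with $1\le\#I\le k$ and $h_{\#I}(X_I)>\psi(s)$. Let $J(n,0)=[n]$. By (E), a.s. every $k$-set on which $H>s$ meets $J(n,s)$. Hence a.s., for all $f\in\mathcal F$,
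$$\#\{i\in[n]\setminus J(n,s):|f(X_i)|>s\}\le k-1 . \tag{2.8}$$
By Markov's inequality, for $s>0$,
$$E\#J(n,s)\le C\sum_{l=1}^k\binom nl\psi(s)^{-l}. \tag{2.9}$$

For $0\le s\le t$ put $f^{s,t}=f^{[t]}-f^{[s]}$. This is a 1-Lipschitz function of $f^{[t]}$. It is bounded by $t$ and vanishes where $|f|\le s$.

**LEMMA 1.** *Under the assumptions of Proposition 3, let $0\le s<t$. Let $\mathcal G$ be a set of functions $f^{s,t}-g^{s,t}$, with $f,g\in\mathcal F$, each of $L_2(P)$ norm at most $\delta$. Put $\Lambda=\log(e+\min\{n,n/\psi(s)\})$. Then*
$$\mathrm{Rad}_n(\mathcal G)\le C\big(\delta\sqrt{n\Lambda}+t\Lambda\big).$$

PROOF. Condition on the sample, and put $J=J(n,s)$ and $m=\#J+3$. By (2.8), the indices outside $J$ contribute at most $2kt$ to any of the signed sums.

For $i\in J$, replace $f(X_i)$ by the largest point of the grid $\{at/m:a=-m,\dots,m\}$ that is smaller than $f(X_i)$, or by $-t$ if there is none. This changes $f^{s,t}(X_i)$ by at most $t/m$. The rounded vector is determined by the trace of $\Gamma_f$ on at most $m(2m+1)$ points. By Fact 1, every member of $\mathcal G$, restricted to $J$, is thus within $\ell_1$ distance $2t$ of one of at most $m^C$ vectors. These vectors have Euclidean norm at most $\Delta+2t$, where $\Delta^2=\sup_{g\in\mathcal G}\sum_{i\le n}g^2(X_i)$.

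By Fact 2(a), the conditional Rademacher average is at most $C(\Delta+t)\sqrt{\log m}$. By (2.9) and $\#J\le n$, we have $E\log m\le\log Em\le C\Lambda$. The Cauchy–Schwarz inequality and Fact 2(c) now give
$$\mathrm{Rad}_n(\mathcal G)\le C\sqrt\Lambda\,\Big(\delta\sqrt n+\sqrt{t\,\mathrm{Rad}_n(\mathcal G)}+t\Big).$$
Since $\mathrm{Rad}_n(\mathcal G)<\infty$ and $\Lambda\ge1$, the lemma follows. ∎

**LEMMA 2.** *Under the assumptions of Proposition 3, let $\alpha=1/2$ and $j\ge2$. Suppose that $f_1,\dots,f_N\in\mathcal F$ and that the functions $f_a^{[2^j]}$ are at mutual $L_2(P)$ distances greater than $1/j$. Then $N\le j^C$.*

PROOF. Take a Poisson process on $S\times[-2^j,2^j]$ with intensity $A\,P(dx)\,|y|\,dy$, where
$$A=64j^2(kj+\log(2N)).$$
The integral of $|y|$ over an interval of length $\ell$ is at least $\ell^2/4$. So for $a\ne a'$ the number of points in $\Gamma_{f_a}\triangle\Gamma_{f_{a'}}$ is Poisson with mean at least $16(kj+\log(2N))$. A Poisson variable with mean $z$ is at most $z/2$ with probability at most $e^{-z/8}$. Hence, with probability at least $3/4$, all these symmetric differences contain more than $2kj$ points.

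For $0\le r<j$, consider the layer $2^r<|y|\le2^{r+1}$. The $x$-coordinates of its points form a $P$-sample whose size $n_r$ is Poisson with mean $3A4^r$. Mark the points of this sample that belong to its set $J(n_r,2^r)$. Also mark all points with $|y|\le1$.

We have $\psi(2^r)\ge4^r/(Cj)$ and $E\binom{n_r}{l}=(3A4^r)^l/l!$. By (2.9), the expected number of marked points is at most $Cj(Aj)^k$. By Markov's inequality there is a realization with at most $Cj(Aj)^k$ marked points in which every symmetric difference contains more than $2kj$ points.

If a point $(x,y)$ of the $r$-th layer lies in $\Gamma_{f_a}\triangle\Gamma_{f_{a'}}$, then $|f_a(x)|\vee|f_{a'}(x)|>2^r$. By (2.8), at most $2(k-1)$ such points in each layer are unmarked. So every symmetric difference contains a marked point, and the $N$ subgraphs have distinct traces on the marked points. Fact 1 gives $N\le(Cj\log(2N))^C$, and hence $N\le j^C$. ∎

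PROOF OF PROPOSITION 3. Write $n=2^j$ and $u=u_j$, with $j$ large.

Let $\alpha<1/2$, so that $p<2$. For $s=\theta b(n)$ with $0<\theta\le1$, (2.2) gives
$$nP(f^{s,2s})^2\le ns^2\tau(s)\le C\theta^{2-p}b(n)^2,\qquad\Lambda\le C\log(e/\theta).$$
By Lemma 1 with $g=0$,
$$\mathrm{Rad}_n(\{f^{s,2s}:f\in\mathcal F\})\le Cb(n)\,\theta^{1-p/2}\log(e/\theta).$$
Now $f^{[u]}$ is the uniformly convergent sum of the $f^{s,2s}$ over $\theta=\varepsilon_j2^{-r}$, $r\ge1$. Summing the bounds yields (2.6), since $\varepsilon_j\to0$.

Let $\alpha=1/2$. Put $U_1=u\wedge(\sqrt n/j^2)$ and $U_2=u\wedge(\sqrt n/LLn)$, and write
$$f^{[u]}=f^{[U_1]}+f^{U_1,U_2}+f^{U_2,u}.$$
This splits each member of $\mathcal G_j(\delta)$ into three parts, each of $L_2$ norm at most $\delta$. We bound the three Rademacher averages in turn.

*The top part* vanishes unless $U_2=\sqrt n/LLn$. In that case cut $(U_2,u]$ into intervals $(s,t]$ with $t=u2^{-r}$ and $s=(t/2)\vee U_2$. There are at most $C\log LLn$ of them. For $t=\theta b(n)$ we have $\Lambda\le C\log(e/\theta)\le C\log LLn$. Lemma 1 gives the total bound
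$$C\delta\sqrt n\,(\log LLn)^{3/2}+Cb(n)\,\varepsilon_j\log(e/\varepsilon_j)=o(b(n)).$$

*The middle part* vanishes unless $U_1=\sqrt n/j^2$. In that case Lemma 1 applies with $s=U_1$, $t=U_2$ and, by (2.2), $\Lambda\le C\,LLn$. It gives the bound $C(\delta b(n)+\sqrt n)$.

*For the bottom part*, take a maximal separated set as in Lemma 2. Truncation is a contraction and $U_1\le 2^j$. So we obtain a map $f\mapsto f_*\in\mathcal F$, taking at most $j^C$ values, with $\|f^{[U_1]}-f_*^{[U_1]}\|_2\le1/j$. By Lemma 1 with $s=0$, the remainders $f^{[U_1]}-f_*^{[U_1]}$ contribute at most
$$C(\sqrt{n/j}+U_1j)=o(b(n)).$$
There remain at most $j^{2C}$ differences $f_*^{[U_1]}-g_*^{[U_1]}$, of norm at most $\delta+2/j$. By Fact 2(b) they contribute at most $C\delta b(n)+o(b(n))$.

Adding the three bounds proves (2.7). ∎

We now complete the proof of Theorem 1. Let $\alpha<1/2$ and $\eta>0$. Apply Fact 3 to $\mathcal G_j$ with $n=2^j$ and $x=\eta b(2^j)$. By (2.5), the probability bound is at most
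$$2\exp(-\eta^2\varepsilon_j^{p-2}/C)+2\exp(-c_2\eta/\varepsilon_j).$$
This is $O(\varepsilon_j^{4k+4})$, hence summable. Also $b(2^j)\le2b(n)$ for $2^{j-1}<n\le2^j$. So (2.6) gives $\sup_f|\nu_n(f^{[u_j]})|=o(b(n))$ a.s. Parts (i) and (ii) now follow from Proposition 2.

Let $\alpha=1/2$. Apply Fact 3 to $\mathcal G_j(\delta)$ with $n=2^j$ and $x=c_2^{-1/2}\delta b(2^j)$. The probability bound is
$$2e^{-2LL2^j}+2\exp\big(-c_2^{1/2}\delta/(2\varepsilon_j)\big),$$
which is summable. By (2.7) and Proposition 2,
$$\limsup_{n\to\infty}\ \sup_{\|f-g\|_2\le\delta}|Z_n(f)-Z_n(g)|\le C\delta\quad\text{a.s.} \tag{2.10}$$
If $\mathcal F$ is bounded in $L_2$, take $g=0$ and $\delta$ large to get $\limsup\|Z_n\|<\infty$ a.s.

For $f\in L_2$ we have $\max_{i\le n}|f(X_i)|=o(\sqrt n)$ a.s., so
$$Z_n(f)-\nu_n(f)/b(n)\to0\quad\text{a.s.} \tag{2.11}$$
Suppose that $\mathcal F$ is totally bounded in $L_2$. The set $K$ is compact for pointwise convergence and its members are 1-Lipschitz for $\|\cdot\|_2$, so it is compact in $B(\mathcal F)$. Apply Fact 5 and (2.11) to a finite $\delta$-net, use (2.10), and let $\delta\downarrow0$ along a sequence. It follows that a.s. $\operatorname{dist}(Z_n,K)\to0$ and every point of $K$ is a limit point.

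It remains to show that the $L_2$ conditions are necessary. This argument uses neither (E) nor the VC property. Suppose that $Pf^2=\infty$ for some $f\in\mathcal F$, and let $G=\{|f|\le a\}$ with $a$ large. Put $X_i'=X_i$ if $X_i\notin G$, and otherwise draw $X_i'$ independently from $P(\cdot\mid G)$. Then $(X_i')$ is again an i.i.d. $P$-sample.

For large $n$ the same values of $f$ are deleted from both samples, so
$$Z_n(f)-Z_n'(f)=\frac1{b(n)}\sum_{i\le n}\big(f(X_i)-f(X_i')\big).$$
The summands are i.i.d., bounded and centred. Their variance $s_a^2=2P(G)\operatorname{Var}(f\mid G)$ tends to $\infty$ with $a$. By the Hewitt–Savage law, $\limsup|Z_n(f)|$ and $\limsup|Z'_n(f)|$ are a.s. the same constant. By Fact 5 this constant is at least $s_a/2$ for all large $a$, so it is infinite.

We may thus suppose that $\mathcal F\subset L_2$. By Fact 5 and (2.11), a.s.
$$\limsup_{n\to\infty}|Z_n(f)-Z_n(g)|=\operatorname{Var}(f-g)^{1/2}\qquad\text{for all }f,g\in\mathcal F. \tag{2.12}$$
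Taking $g=0$ and using $\mu<\infty$ shows that boundedness in $L_2$ is necessary. If $\{Z_n\}$ is relatively compact, then for each $\eta>0$ there is a finite partition of $\mathcal F$ on whose cells every $Z_n$ oscillates by at most $\eta$. By (2.12) and $\mu<\infty$, $\mathcal F$ is totally bounded in $L_2$. ∎

**PROOF OF THEOREM 2.** Put $w=1/\underline q$, a finite non-increasing function. We first show that $D(q)$ is finite if and only if
$$D':=\int_0^1\psi(w(\sigma))^k\,\sigma^{k-\kappa-1}(\log(1/\sigma))^{d-1}\,d\sigma<\infty .$$
Note that $\psi(s)\le s^p$, and that $\psi(s)\asymp s^p(LLs)^{-\alpha p}$ for $s\ge1$. If either integral is finite, integration over $(\sigma/2,\sigma)$ shows that $w(\sigma)\le\sigma^{-2}$ for small $\sigma$. The set where $w(\sigma)\le\sigma^{-1/(4k)}$ contributes a finite amount to both integrals. For the remaining small $\sigma$ we have $LLw(\sigma)\asymp LL(1/\sigma)$, so the integrands are comparable there.

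*The convergent case.* Let $\mathcal F$ consist of the functions $c1_R$, where $R\in\mathcal R_\kappa$ has rational corners and $c\in[0,w(|R|/2)]$ is rational. Their subgraphs are the sets $\{y<0\}\cup(R\times[0,c))$, so $\mathcal F$ is a VC class.

Let $T$ be the volume of the smallest member of $\mathcal R_\kappa$ containing $X_1,\dots,X_k$. Then $H\le w(T/2)$. The variable $T$ is a product of $d$ independent factors, each the maximum ($\kappa=0$) or the range ($\kappa=1$) of $k$ uniform variables. Each factor has density at most $k^2s^{k-\kappa-1}$. So $T$ has density at most $C\sigma^{k-\kappa-1}(\log(1/\sigma))^{d-1}$. Hence $E\psi(H)^k\le CD'<\infty$, and (E) holds.

Since $w$ is monotone, $D'<\infty$ also gives
$$\psi(w(\sigma))^k\,\sigma^{k-\kappa}(\log(1/\sigma))^{d-1}\to0\qquad(\sigma\downarrow0). \tag{2.13}$$
As $s\le C(1+\psi(s))$, we get $\sigma w(\sigma)\to0$. So $\mu<\infty$, and
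$$\beta_n\le\sup_\sigma\ \sigma w(\sigma/2)1\{w(\sigma/2)>n\}\to0.$$

For $\alpha=1/2$, (2.13) yields, for small $\sigma$,
$$\sigma w(\sigma)^2=2\sigma\psi(w(\sigma))\,LL\psi(w(\sigma))\le2\sigma^{\kappa/k}(\log(1/\sigma))^{-(d-1)/k}LL(1/\sigma).$$
Thus $\lambda=0$ unless $d=1$ and $\kappa=0$. Moreover, for $\sigma\le\eta$,
$$\sigma^{1/2}w(\sigma)\le\Big(\sup_{s\le\eta}\frac{s^{1/2}}{q(s)}\Big)\vee\sigma^{1/2}w(\eta),$$
so $\limsup_{\sigma\downarrow0}\sigma^{1/2}w(\sigma)=\lambda$. The members of $\mathcal F$ with $|R|>\eta$ have bounded coefficients $c$, and so form a totally bounded subset of $L_2$. Consequently $\mathcal F$ is bounded in $L_2$ if $\lambda<\infty$, and totally bounded if $\lambda=0$.

We can now apply Theorem 1, and it remains to pass from $Z_n$ to $W_n$. For $R\in\mathcal R_\kappa$, choose rational boxes $R_m\downarrow R$ in $\mathcal R_\kappa$ with $|R_m|\le2|R|$, and positive rationals $c_m\uparrow1/q(|R|)$. Then $c_m1_{R_m}\in\mathcal F$ and
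$$\lim_mZ_n(c_m1_{R_m})=\tilde Z_n(R):=\frac{(N_n(R)-k+1)^+-n|R|}{b(n)\,q(|R|)} .$$
Taking these limits defines a linear contraction from a closed subspace of $B(\mathcal F)$ into $B(\mathcal R_\kappa)$. It maps $Z_n$ to $\tilde Z_n$ and, for $\alpha=1/2$ and $\lambda<\infty$, maps $K$ onto $K_q$. So convergence to $0$, boundedness, and relative compactness with the stated limit set all pass to $\tilde Z_n$. For $k=1$ and $\kappa=0$ we have $\tilde Z_n=V_n$.

If $N_n(R)\ge k$, then $1/q(|R|)\le M_n$, so
$$|W_n(R)-\tilde Z_n(R)|\le kM_n/b(n)\to0\quad\text{a.s.}$$
If $N_n(R)<k$, then $W_n(R)=0$. Hence $\|W_n\|\le\|\tilde Z_n\|+o(1)$. This proves (i), and boundedness in (ii) when $\lambda<\infty$.

Let $\alpha=1/2$, $\lambda=0$ and $\eta>0$. By the classical Glivenko–Cantelli theorem, a.s. for large $n$ every box with $N_n(R)<k$ has $|R|\le\eta$. Since $\operatorname{dist}(\tilde Z_n,K_q)\to0$,
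$$\limsup_{n\to\infty}\sup_{|R|\le\eta}|\tilde Z_n(R)|\le\sup_{\sigma\le\eta}\sigma^{1/2}/q(\sigma).$$
Letting $\eta\downarrow0$ gives $\|W_n-\tilde Z_n\|\to0$ a.s., which settles this case.

Let $\alpha=1/2$ and $\lambda>0$. Choose boxes $R^{(m)}$ with $|R^{(m)}|\to0$ such that $f_m=1_{R^{(m)}}/q(|R^{(m)}|)$ has standard deviation tending to $\lambda$. For each $m$, eventually $W_n(R^{(m)})=\nu_n(f_m)/b(n)$. If $\lambda=\infty$, Fact 5 shows that $\{W_n\}$ is a.s. unbounded. If $\lambda<\infty$, the functions $f_m-Pf_m$ tend to $0$ in probability while their norms tend to $\lambda$. They are therefore not totally bounded in $L_2$, and the argument following (2.12) excludes relative compactness. Both arguments apply equally to $V_n$.

*The divergent case.* Here we need the following estimate.

**PROPOSITION 4.** *Let $a=2^{-m}$ with $m\ge1$, let $n\ge k>\kappa$, and suppose that $na\le1$. Then*
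$$\Pr\big(N_n(R)\ge k\text{ for some }R\in\mathcal R_\kappa\text{ with }|R|=a\big)\ge C^{-1}\min\{1,\,n^ka^{k-\kappa}m^{d-1}\}.$$

PROOF. Let $\mathcal D$ be the set of products of dyadic intervals that belong to $\mathcal R_\kappa$ and have volume $a$. The *shape* of such a box is its vector of side lengths. There are $\binom{m+d-1}{d-1}\asymp m^{d-1}$ shapes, and $a^{-\kappa}$ boxes of each shape. Put
$$z=(na)^k\,\#\mathcal D,\qquad Y=\#\{R\in\mathcal D:N_n(R)\ge k\}.$$
Then $EY\ge\#\mathcal D\binom nka^k(1-a)^n\ge z/C$. Counting pairs of $k$-sets of indices with $l$ common elements gives
$$EY^2\le z^2+\sum_{l=1}^k(na)^{2k-l}\sum_{R,R'\in\mathcal D}\big(|R\cap R'|/a\big)^l .$$

Fix $R$. A non-zero value of $|R\cap R'|/a$ equals $2^{-r}$ for an integer $r\ge0$, and corresponding sides of $R$ and $R'$ then differ by a factor at most $2^r$. So at most $(2r+1)^d$ shapes, and at most $2^{r\kappa}$ boxes of each shape, give this value. Each term with $l>\kappa$ is therefore at most $Cz$.

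If $l=\kappa=1$, the boxes of each shape tile the cube. Hence $\sum_{R'}|R\cap R'|/a=a\,\#\mathcal D$, and the term equals $z^2/n$. Thus $EY^2\le2z^2+Cz$, and $\Pr(Y>0)\ge(EY)^2/EY^2$ gives the result. ∎

Assume that $D'=\infty$, so that $w$ is unbounded. Fix $L\ge1$ and put $a_j=\sup\{\sigma:w(\sigma)>b(L2^j)\}$. Then $0<a_j\to0$. Splitting $D'$ according to the dyadic size of $\psi(w)$ shows that
$$\sum_j2^{jk}a_j^{k-\kappa}(\log(e/a_j))^{d-1}=\infty .$$
Let $a_j'$ be the largest power of $2$ not exceeding $(a_j/2)\wedge2^{-j}$. Either $a_j'=2^{-j}$, or $a_j/4<a_j'\le a_j/2$. So the lower bounds of Proposition 4, with $n=2^j$ and $a=a_j'$, have an infinite sum.

Apply the Borel–Cantelli lemma to the independent blocks $(2^j,2^{j+1}]$. Almost surely, for infinitely many $j$, some box of volume $a_j'$ contains at least $k$ of the first $n=2^{j+1}$ observations. Since $w(a_j')>b(L2^j)$, there is a $\sigma\ge a_j'$ with $1/q(\sigma)>b(L2^j)$. Enlarge the box to some $R\in\mathcal R_\kappa$ of volume $\sigma$. For large $j$ we have $\sigma\le1/4$, because $q\in Q$.

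There is an integer $n'\in[n,3n]$ with $|N_{n'}(R)-n'\sigma|\ge1/4$. Indeed, if $n\sigma\le1/2$, take $n'=n$. Otherwise $n'\sigma$ runs through an interval of length greater than $1$ in steps of at most $1/4$, so at some step it is at distance at least $1/4$ from the integers. As $N_{n'}(R)\ge k$, (2.1) gives
$$\|W_{n'}\|\ge\frac{b(L2^j)}{4b(6\cdot2^j)}\ge\frac{L^{1/2}}{24}.$$
Since $L$ is arbitrary, $\limsup\|W_n\|=\infty$ a.s. For $\kappa=0$ the same follows for $V_n$, as $\|V_n\|\ge\|W_n\|$. ∎

**PROOF OF THEOREM 3.** Condition (E) is necessary by Proposition 1. Let $\alpha=1/2$ and let $\{Z_n\}$ be a.s. relatively compact. Total boundedness in $L_2$ was shown at the end of the proof of Theorem 1. By (2.11), $Z_n(f)\to0$ in probability for each $f$. So every subsequence has a further subsequence along which a.s. $Z_n(f)\to0$ for all $f\in\mathcal F$. Relative compactness makes this convergence uniform. Hence $\|Z_n\|\to0$ in probability.

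Conversely, assume the stated conditions, and let $n=2^j$. Subtract from (2.3) the same relation for an independent sample $(X_i')$. This gives
$$\frac1{b(n)}\sup_{g\in\mathcal G_j}\Big|\sum_{i\le n}(g(X_i)-g(X_i'))\Big|\to0\quad\text{in probability.}$$
The normalized summands are symmetric and bounded by $2\varepsilon_j$. By Fact 4 the convergence also holds in mean. By symmetry and Jensen's inequality,
$$\mathrm{Rad}_n(\mathcal G_j)\le o(b(n))+\sqrt n\sup_{g\in\mathcal G_j}|Pg| .$$
The last term is $o(b(n))$, by (2.5) if $\alpha<1/2$ and by boundedness in $L_2$ if $\alpha=1/2$.

Since $\mathrm{Rad}_n(\mathcal G_j(\delta))\le2\,\mathrm{Rad}_n(\mathcal G_j)$, the conclusions of Proposition 3 hold. That proposition was the only use of the VC property, so the conclusions of Theorem 1 follow. For $\alpha=0$, convergence in probability together with $\|Z_n\|-\beta_n\to0$ a.s. forces $\beta_n\to0$, and hence $\|Z_n\|\to0$ a.s. ∎

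**PROOF OF COROLLARY 1.** In both cases $\underline q=q$ near $0$. In (a), the integrand of $D(q)$ is of order
$$\sigma^{-1}(\log(1/\sigma))^{d-1-k\gamma p}(LL(1/\sigma))^{-k\alpha p}.$$
In (b) it is
$$\sigma^{k-2-k\gamma p}(\log(1/\sigma))^{d-1}(LL(1/\sigma))^{-k\alpha p}.$$
These are integrable at $0$ exactly in the stated ranges. In those ranges $\lambda=0$ when $\alpha=1/2$, so Theorem 2 gives the result. ∎
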